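# Program Synthesis with Uncomputable Multiplication over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study synthesis from first-order specifications over the real field when multiplication is uncomputable: the specification may multiply, while the program is confined to linear arithmetic and if-then-else. No bound on the size of the program is given. For programs with real algebraic coefficients, we prove that it is decidable whether a recursion-free program exists, and also whether a program with loops exists. Both questions remain decidable for rational coefficients if there is a single output, or if the admissible outputs of every input form a convex set. For universal specifications and algebraic coefficients, the recursion-free problem is complete for the level $\forall\exists\forall$ of the real hierarchy, and hence lies in PSPACE. In this case doubly exponentially many branches always suffice and are sometimes necessary. Decidability for recursion-free programs with algebraic constants extends to any finite set of definable computable symbols, provided that the depth of terms, but not the nesting of if-then-else, is bounded.

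## 1 Introduction

Deductive synthesis obtains a program from a proof of its specification $\forall\bar x.\exists\bar y.F[\bar x,\bar y]$ [15]. Hozzová, Kovács, Norman and Voronkov [13] brought this approach to saturation-based provers. They also distinguished *computable* symbols, which a program may use, from *uncomputable* ones, which may occur only in the specification. With this distinction, a valid specification need not have a program. The method of [13] collects program branches until their conditions cover all inputs, and a refined calculus is now known to succeed whenever a program exists [10]. This leaves the other half of the question: how can one find out that no number of branches will do?

In this paper we answer this question for arithmetic over the reals. The tools of [12,13] treat every theory symbol as computable. We instead allow full first-order nonlinear arithmetic in the specification and declare multiplication uncomputable. For a fixed number of branches, the existence of a program is decidable by Tarski's theorem, so realizable specifications can be recognized by enumeration. The difficulty is to refute programs of all sizes at once.

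**Our approach in a nutshell.** We replace concrete counterexamples by *flags*. A flag consists of an input, possibly at infinity, a direction of approach to it, a second direction of infinitely smaller weight, and so on. A linear condition has a definite truth value along every flag, so a recursion-free program treats a flag like a single input. We show that a program exists as soon as each flag, taken alone, is handled by one branch. A flag is a tuple of reals of bounded length, so this criterion is a first-order sentence when coefficients are unrestricted.

Two further obstacles arise for rational coefficients: (i) rational conditions cannot isolate an irrational flag, and (ii) rational outputs must be found for infinitely many flags at once. We overcome both by analysing generic flags and then recursing on an exceptional set of smaller dimension. The same procedure decides the existence of programs with loops.

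**Contributions.** We prove the following results.¹

- We characterize realizability by flags. For algebraic coefficients and any number of outputs, this reduces the existence of a recursion-free program to one sentence over the reals. For universal specifications the problem is $\Pi_3\mathbb R$-complete, and the worst-case number of branches is doubly exponential (Section 4).
- We decide the existence of recursion-free programs, and of programs with loops, in three cases: algebraic coefficients; rational coefficients with one output; and rational coefficients with convex output sets. In these cases one can therefore decide whether a specification needs a loop (Section 5).
- We extend decidability for recursion-free programs with algebraic constants to arbitrary definable computable symbols and terms of bounded depth. We also show why the restrictions on depth and on rational outputs are there (Section 6).

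¹ All proofs are in Appendix A.

## 2 Preliminaries

We write $\mathbb A$ for the field of real algebraic numbers. Formulas are first-order formulas over $(\mathbb R,+,\cdot,<)$ with rational constants. A set or map is *semialgebraic* if a formula with real parameters defines it, and *definable* if the parameters are algebraic. Algorithms handle definable objects through their formulas. The class $\Pi_3\mathbb R$ consists of the problems that reduce in polynomial time to the truth of sentences with three quantifier blocks $\forall\exists\forall$. It is contained in PSPACE (see [21, Section 2.1]).

### 2.1 Computable Symbols and Programs

A *specification* is a sentence

$$\forall\bar x.\exists\bar y.\,F[\bar x,\bar y] \tag{1}$$

with inputs $\bar x\in\mathbb R^n$, outputs $\bar y\in\mathbb R^m$ and an arbitrary formula $F$. It is *convex* if $\{\bar y: F[\bar x,\bar y]\}$ is convex for every $\bar x$. It is *universal* if $F$ has the form $\forall\bar u.G$ with $G$ quantifier-free. The variables $\bar u$ play the role of uncomputable constants. Quantifier-free specifications with uncomputable uninterpreted functions and predicates become universal by Ackermann's reduction, at polynomial cost.

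Let $K$ be a subfield of $\mathbb R$. A *recursion-free $K$-program* is a tuple of terms built from the inputs and constants in $K$ by addition, multiplication by constants in $K$, and if-then-else. Its conditions are Boolean combinations of comparisons between such terms.

For $K\in\{\mathbb Q,\mathbb A\}$, a *$K$-program with loops* is a while-program with finitely many *real registers*, which receive the input, and *scalar registers*, which hold elements of $K$. It may apply any Turing-computable operation to scalar registers, copy a register into a real register, add real registers, multiply a real register by a scalar register, and branch on the sign of any register. It cannot move a real register into a scalar register, so it never multiplies two real registers.

A specification *has* a program if the program halts on every $\bar x\in\mathbb R^n$ with an output $\bar y$ satisfying $F[\bar x,\bar y]$.

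Let $N=n+1$ and $\hat x=(1,\bar x)\in\mathbb R^N$. A *$K$-cone* is a subset of $\mathbb R^N$ given by finitely many conditions $q\cdot z>0$ or $q\cdot z\ge0$ with $q\in K^N$. A matrix $A\in\mathbb R^{m\times N}$ is *correct on* $Z\subseteq\mathbb R^N$ if $F[\bar x,A\hat x]$ holds whenever $\hat x\in Z$. A *$K$-branch* is a pair $(P,A)$, where $P$ is a $K$-cone and $A\in K^{m\times N}$ is correct on $P$. Branches correspond to the programs with conditions of [13]. As there, branches whose cones contain all $\hat x$ are assembled into

$$\texttt{if }\hat x\in P_1\texttt{ then }A_1\hat x\texttt{ else if }\hat x\in P_2\texttt{ then }A_2\hat x\ \dots\ \texttt{ else }A_k\hat x. \tag{2}$$

**Lemma 1 [Programs and Branches].**
*(a) If (1) has a recursion-free $K$-program, then the cones of finitely many $K$-branches cover $\mathbb R^N$. Conversely, if the cones of finitely many $K$-branches contain all $\hat x$, then (2) is a program for (1).*
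*(b) For $K\in\{\mathbb Q,\mathbb A\}$, specification (1) has a $K$-program with loops iff every $\hat x$ lies in the cone of some $K$-branch.*

### 2.2 Semialgebraic Sets

We use the following standard facts [4,5].

- **(F1)** Quantifiers can be eliminated effectively, and truth is decidable. Every nonempty definable set has a point with algebraic coordinates.
- **(F2)** Semialgebraic bijections preserve dimension, where $\dim\emptyset=-1$. The dimension of the members of a definable family is expressible by a formula. If $Z$ is nonempty and semialgebraic, then $\dim(\mathrm{cl}(Z)\setminus Z)<\dim Z$.
- **(F3)** The members of a semialgebraic family have a bounded number of connected components. If they are nonempty, the family has a semialgebraic choice function.
- **(F4)** A semialgebraic set is a finite disjoint union of connected semialgebraic real analytic submanifolds.
- **(F5)** For a fixed number of quantifier blocks, a prenex formula of size $s$ is equivalent to a quantifier-free formula whose polynomials have integer coefficients, with degrees and bit lengths at most $2^{s^{O(1)}}$ [4, Chapter 14].

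A subset of a nonempty semialgebraic set $S$ is *negligible* if it lies in a countable union of semialgebraic sets of dimension less than $\dim S$. By Baire's theorem, no semialgebraic subset of dimension $\dim S$ is negligible.

## 3 Illustrative Examples

The following specifications are all valid, but they differ in the programs they have.

*Example 1.* We ask for the Euclidean norm with an error of at most ten percent:

$$\forall x_1,x_2.\exists y.\ \big(y\ge0\ \land\ x_1^2+x_2^2\le y^2\le 1.21\,(x_1^2+x_2^2)\big).$$

Let $p$ be the larger and $q$ the smaller of $|x_1|,|x_2|$. Then $p+\frac37q$ is a recursion-free $\mathbb Q$-program. Indeed, its square exceeds $p^2+q^2$ by $q(42p-40q)/49\ge0$, and is at most $\frac{58}{49}(p^2+q^2)$ by the Cauchy–Schwarz inequality.

*Example 2.* Now consider

$$\forall x.\exists y.\ (0<x<1\rightarrow x^2\le y\le2x^2).$$

Every finite set of inputs can be handled by a recursion-free program, so no finite set of counterexamples refutes realizability. However, every recursion-free program is affine on some interval $(0,\varepsilon)$, and no affine function lies between $x^2$ and $2x^2$ there. The obstruction is the point $0$ together with the direction "from the right". This is an example of a flag. A loop removes the obstruction: for $0<x<1$, set $c:=1$, halve $c$ while $x<c$, and return $2c\cdot x$.

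*Example 3.* The specification

$$\forall x.\exists y.\ \big((x^2<2\rightarrow y=0)\land(x^2\ge2\rightarrow y=1)\big)$$

has a recursion-free $\mathbb A$-program. It has no $\mathbb Q$-program, even with loops, because finitely many rational conditions cannot distinguish $\sqrt2$ from slightly smaller inputs.

## 4 Program Synthesis with Flags

We now turn the obstruction of Example 2 into a criterion, and then use the criterion to decide realizability.

### 4.1 From Flags to Programs

**Definition 1 (Flag).** A *flag* in a Euclidean space $E$ is a nonempty tuple $V=(v_1,\dots,v_k)$ of orthonormal vectors of $E$. For $\varepsilon>0$, let

$$T_\varepsilon=\{t\in\mathbb R^k: t_1>0\text{ and }0<t_{i+1}<\varepsilon t_i\text{ for }i<k\},\qquad C(V,\varepsilon)=\Big\{\sum_i t_iv_i: t\in T_\varepsilon\Big\}. \tag{3}$$

Unless stated otherwise, $E=\mathbb R^N$. A flag $V$ is *$K$-covered* if $C(V,\varepsilon)\subseteq P$ for some $\varepsilon>0$ and some $K$-branch $(P,A)$.

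Each $C(V,\varepsilon)$ is an $\mathbb R$-cone, and it shrinks as $\varepsilon$ decreases. In Example 2, the cone of the flag $((1,0),(0,1))$ contains $\hat x$ iff $0<x<\varepsilon$.

**Lemma 2 [Signs along Flags].** *For every flag $V$ and vector $q$, the sign of $q\cdot z$ is constant on $C(V,\varepsilon)$ for all sufficiently small $\varepsilon$.*

**Lemma 3 [Finite Cover].** *Assign a number $\varepsilon(V)>0$ to every flag $V$ in $E$, in an arbitrary way. Then finitely many of the cones $C(V,\varepsilon(V))$ cover $E\setminus\{0\}$.*

**Theorem 4 [From Flags to Programs].** *Specification (1) has a recursion-free $K$-program iff every flag is $K$-covered. For $K\in\{\mathbb Q,\mathbb A\}$, it has a $K$-program with loops iff every flag $(v)$ of length one, where $v$ has positive first coordinate, is $K$-covered.*

Thus a program with loops has to handle only actual inputs, whereas a recursion-free program must also handle all their limits.

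### 4.2 Deciding Realizability

For $K=\mathbb R$ we may take $C(V,\varepsilon)$ itself as the cone of the branch. The criterion of Theorem 4 then becomes the following sentence, in which $V$ ranges over flags of length $k$:

$$\bigwedge_{k=1}^{N}\ \forall V.\ \exists A.\ \exists\varepsilon>0.\ \forall t,\bar x.\ \Big(t\in T_\varepsilon\land\hat x=\sum_{i}t_iv_i\ \rightarrow\ F[\bar x,A\hat x]\Big). \tag{4}$$

**Theorem 5 [Realizability with Algebraic Coefficients].** *Specification (1) has a recursion-free $\mathbb A$-program iff (4) is true. This property is therefore decidable. For universal specifications it is $\Pi_3\mathbb R$-complete.*

Validity of universal specifications is $\Pi_3\mathbb R$-complete as well. Deciding whether a program of any size exists is thus exactly as hard as deciding validity. The decision takes polynomial space, although the program can be far larger.

**Theorem 6 [Number of Branches].**
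*(a) If a universal specification of size $s$ has a recursion-free $\mathbb A$-program, then it has one of the form (2) with at most $2^{2^{s^{O(1)}}}$ branches.*
*(b) For every $r\ge1$ there is a universal specification with one input, one output and $O(r)$ symbols that has a recursion-free $\mathbb Q$-program, but for which every program of the form (2) has at least $2^{2^{r-1}-3}$ branches.*

## 5 Rational Coefficients and Loops

In this section $K\in\{\mathbb Q,\mathbb A\}$. We call a specification *$K$-admissible* if $K=\mathbb A$, or it has a single output, or it is convex. We decide whether all flags in a given definable set are $K$-covered. By Theorem 4, this settles the existence of both kinds of programs.

**Thickening a flag.** As Example 3 shows, a rational condition that holds along a flag may be forced to hold along nearby flags too. A *$K$-subspace* is a subspace of $\mathbb R^N$ spanned by vectors of $K^N$. A *chain for* $V=(v_1,\dots,v_k)$ is a sequence $W=(W_1\subseteq\dots\subseteq W_k)$ of $K$-subspaces with $v_i\in W_i$. It is the *hull* of $V$ if each $W_i$ is the smallest $K$-subspace containing $v_1,\dots,v_i$. We define

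$$C(V,W,\varepsilon)=\Big\{\sum_it_iv_i':\ t\in T_\varepsilon,\ v_i'\in W_i,\ |v_i'-v_i|<\varepsilon\Big\},$$

$$\Lambda(V,W)=\{A\in\mathbb R^{m\times N}: A\text{ is correct on }C(V,W,\varepsilon)\text{ for some }\varepsilon>0\}.$$

For fixed $W$, the sets $\Lambda(V,W)$ form a definable family. A *$K$-point* is a matrix with entries in $K$.

**Lemma 7 [Covering over $K$].** *Let $W$ be a chain for $V$. If $\Lambda(V,W)$ contains a $K$-point, then $V$ is $K$-covered. If $W$ is the hull of $V$, the converse holds as well.*

**Finding coefficients for generic flags.** We next determine for which flags $\Lambda(V,W)$ contains a $K$-point, up to a negligible set. For $K=\mathbb Q$ and one output, the key observation is that the correct matrices on a semialgebraic set form a finite union of convex sets.

**Lemma 8 [$K$-Points in Families].** *Let (1) be $K$-admissible. Let $S$ be a nonempty definable set of flags of equal length, and let $W$ be a chain for all of them. One can compute a definable $X\subseteq S$ such that:*
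*(i) $\Lambda(V,W)$ contains a $K$-point for every $V\in X$;*
*(ii) the flags $V\in S\setminus X$ for which $\Lambda(V,W)$ contains a $K$-point form a negligible subset of $S$.*

**The decision procedure.** A nonempty semialgebraic set $S$ is *regular for* a map $f:S\to\mathbb R^p$ if, for every $q\in\mathbb R^p$, the function $q\cdot f$ vanishes either on all of $S$ or on a subset of smaller dimension. If $S$ and $f$ are definable, one can compute a finite partition of $S$ into definable sets that are regular for $f$ (Appendix A.3). On a set of flags that is regular for the identity map, all flags outside a negligible set have the same hull. Algorithm 1 analyses these flags and recurses on the rest.

**Algorithm 1.** Deciding whether all flags in a definable set $S$ of flags of length $k$ are $K$-covered.

```
function covered(S)
1  partition S into definable sets S_1, ..., S_r, regular for the identity map
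2  for each S_j do
3      for i = 1, ..., k: W_i := the smallest K-subspace containing
                                 v_1, ..., v_i for all V in S_j
4      X := the set computed for S_j and W                  /* Lemma 8 */
5      if dim(S_j \ X) = dim(S_j) then return false         /* Lemma 7 */
6      if not covered(S_j \ X) then return false
7  return true                                              /* r = 0 if S is empty */
```

**Theorem 9 [Realizability with and without Loops].** *Let $K=\mathbb A$, or let $K=\mathbb Q$ and let (1) have a single output or be convex. It is decidable whether (1) has a recursion-free $K$-program, and whether it has a $K$-program with loops. When a program exists, one can be constructed.*

## 6 Beyond Linear Terms

Programs of bounded degree reduce to linear ones, by making the monomials computable and the original inputs uncomputable. Interpolation is another special case.

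**Corollary 10 [Bounded Degree and Interpolants].**
*(a) Given $d\ge1$ and a $K$-admissible specification, it is decidable whether there is an if-then-else program whose conditions compare polynomials over $K$ of degree at most $d$, and whose leaves are such polynomials.*
*(b) Given formulas $G[\bar x]$ and $H[\bar x]$, it is decidable whether some quantifier-free formula $I[\bar x]$ of linear arithmetic with rational coefficients satisfies $G\rightarrow I$ and $I\rightarrow\neg H$.*

For algebraic constants, the computable symbols need not even include addition. A *template* consists of a formula $T[\bar x,\bar b]$ and a definable function $r(\bar x,\bar a)$ with values in $\mathbb R^m$. A *program over the template* is an if-then-else term of arbitrary size with conditions $T[\bar x,\bar b]$ and leaves $r(\bar x,\bar a)$. The parameters $\bar a,\bar b$ are algebraic and may differ from node to node.

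**Theorem 11 [Arbitrary Templates].** *Given a specification and a template, it is decidable whether the specification has a program over the template.*

Finitely many templates can be merged into one, using an extra parameter that selects among them. Theorem 11 therefore covers every finite set of definable computable functions and predicates, with algebraic constants and a given bound on the depth of the terms in conditions and leaves.

The following two limits are direct consequences of known results.

**Proposition 12 [Limits].** *For specifications with arbitrarily many outputs:*
*(a) the existence of a $\mathbb Q$-program, with or without loops, is at least as hard as Hilbert's tenth problem over $\mathbb Q$;*
*(b) for $K\in\{\mathbb Q,\mathbb A\}$, the existence of a program as in Corollary 10(a), but without a bound on the degree, is undecidable.*

## 7 Related Work

Our setting comes from saturation-based synthesis with uncomputable symbols [13]. The completeness theorem of [10] assumes that a program exists. The SMT-based method of [12] projects away uncomputable uninterpreted symbols and keeps the theory symbols computable. For specifications that are themselves linear, witness-producing quantifier elimination gives complete procedures [14,18], and validity implies realizability. Example 2 shows that this implication fails in our setting.

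Syntax-guided synthesis [3] restricts programs by grammars, and its decidability is studied in [7]. Theorem 11 decides single-invocation problems over the reals for grammars with unrestricted if-then-else, algebraic constants and otherwise non-recursive productions. The work of [2] considers nonlinear specifications with rational inputs and outputs, and programs that may multiply. It also finds that one output is manageable, while several outputs lead to Hilbert's tenth problem over $\mathbb Q$. Proposition 12(a) uses the same encoding.

The closest decidability result we know is that of [9], which decides whether a semialgebraic set is semilinear. It settles our recursion-free problem when $F$ determines the output uniquely. For a relation there is no given function whose graph could be tested. Separation of semialgebraic sets by polynomials is treated in [1], whereas Corollary 10(b) concerns separation by semilinear sets.

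Several of our ingredients are classical. Flags describe the orderings of real vector spaces [11], and their rational hulls appear in the classification of term orderings [19]. Both describe the prime spectra of free vector lattices and free abelian lattice-ordered groups [17], and Lemma 3 is a form of the compactness behind that description. Theorem 11 is a concrete form of the uniform definability of types over $\mathbb R$ [16,22], from which it could also be derived. Descending to the rational part of an affine hull is the idea used to find rational points in a single convex semialgebraic set [20]. Lemma 8 carries it out for families. To our knowledge, the decision procedures and bounds for synthesis given here are new.

## 8 Conclusions

Over the reals, uncomputable multiplication leaves synthesis decidable, without any bound on program size. This holds with and without loops, for algebraic coefficients in general, and for rational coefficients when there is one output or the specification is convex. Flags supply the counterexamples that concrete inputs cannot provide, and so give branch-collecting methods a criterion for giving up.

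We have not implemented the procedures, and we give no complexity bound for Algorithm 1. Two natural next steps are to determine the complexity of the rational case and to use flags to guide proof search.

## A Proofs

### A.1 Programs and Flags

**Proof of Lemma 1.** (a) By induction on a recursion-free $K$-program, there are finitely many $q\in K^N$ such that the signs of the numbers $q\cdot\hat x$ determine the values of all its conditions. These signs then determine a $K$-point $A$ such that the output is $A\hat x$. Each choice of signs defines a $K$-cone, and these cones cover $\mathbb R^N$. Pair each cone with its matrix, or with any $K$-point if it contains no $\hat x$. The converse is immediate.

(b) Consider the finite run of a program on $\bar x$. The contents of the scalar registers depend only on the outcomes of the tests so far. Given these outcomes, each real register holds a fixed affine function of the input with coefficients in $K$. The tests on real registers therefore define a $K$-cone containing $\hat x$, and all inputs in this cone have the same run. The output on this cone is $A\hat x$ for a fixed $K$-point $A$, so we have a $K$-branch.

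Conversely, the set of $K$-branches is decidable by (F1). A program can enumerate it in its scalar registers and test $\hat x\in P$ for each branch $(P,A)$, using multiplication by scalars. It returns $A\hat x$ at the first success. ∎

**Proof of Lemma 2.** If $q\cdot v_i=0$ for all $i$, the sign is zero. Otherwise let $i$ be least with $q\cdot v_i\neq0$. For $\varepsilon\le1$ and $t\in T_\varepsilon$ we have $t_j<\varepsilon t_i$ for all $j>i$. Hence $q\cdot\sum_jt_jv_j=t_i(q\cdot v_i+O(\varepsilon))$, uniformly in $t$. ∎

For a unit vector $v\in E$ and $\delta>0$, define the open cone

$$\mathrm{Cap}(v,\delta)=\{tv+w:\ t>0,\ w\in E,\ w\perp v,\ |w|<\delta t\}.$$

**Proof of Lemma 3.** We use induction on $\dim E$. For dimension zero there is nothing to cover.

Fix a unit vector $v$. Apply the induction hypothesis to $v^\perp$ and the assignment $V'\mapsto\varepsilon(v,V')$. This gives flags $V_1',\dots,V_p'$ such that the cones $C(V_j',\varepsilon_j)$, where $\varepsilon_j=\varepsilon(v,V'_j)$, cover $v^\perp\setminus\{0\}$. Let $\delta=\min_j\varepsilon_j$, or $\delta=1$ if $p=0$.

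Let $z=tv+w\in\mathrm{Cap}(v,\delta)$. If $w=0$, then $z$ lies in the cone of the flag $(v)$. Otherwise $w\in C(V_j',\varepsilon_j)$ for some $j$. By orthonormality, the first coefficient of $w$ with respect to $V'_j$ is at most $|w|<\varepsilon_jt$. Hence $z\in C((v,V_j'),\varepsilon_j)$.

So finitely many of the assigned cones cover $\mathrm{Cap}(v,\delta)$. Finitely many such caps cover the compact unit sphere, and therefore cover $E\setminus\{0\}$. ∎

**Proof of Theorem 4.** If a recursion-free $K$-program exists, Lemma 1 gives finitely many $K$-branches whose cones cover $\mathbb R^N$. Let $V$ be a flag. By Lemma 2, all linear forms defining these cones have constant sign on $C(V,\varepsilon)$ for small $\varepsilon$. So $C(V,\varepsilon)$ lies inside one of the cones.

Conversely, choose for each flag $V$ a $K$-branch and a number $\varepsilon(V)$ witnessing that it is $K$-covered. By Lemma 3, the cones of finitely many of these branches contain all $\hat x$, and Lemma 1(a) applies.

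Finally, $C((v),\varepsilon)$ is the open ray through $v$. It lies in a $K$-cone iff any one of its points does. The statement on loops is thus Lemma 1(b). ∎

### A.2 Complexity and Size

**Proof of Theorem 5.** Since $C(V,\varepsilon)$ is an $\mathbb R$-cone, (4) says that every flag is $\mathbb R$-covered. By Theorem 4 and Lemma 1, this holds iff there is an $\mathbb R$-program of the form (2). Fix the shape of such a program. The coefficient tuples that make it correct form a nonempty definable set, which has an algebraic point by (F1).

If $F$ is universal, its quantifiers merge into the last block of (4). So (4) has a prenex $\forall\exists\forall$ form of polynomial size.

For hardness, let $I=[-1,1]$. By [21, Corollary 1.3], it is $\Pi_3\mathbb R$-hard to decide sentences

$$\forall\bar x\in I^n.\ \exists\bar y\in I^m.\ \forall\bar u\in I^l.\ G,$$

where $G$ is built from strict polynomial inequalities by $\land$ and $\lor$. Take the universal specification with

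$$F:=\forall\bar u.\big(\bar x\in I^n\rightarrow\bar y\in I^m\land(\bar u\in I^l\rightarrow G)\big).$$

If it has a program, the sentence is true. Suppose conversely that the sentence is true. Since $I^l$ is compact and $G$ defines an open set, the set of pairs $(\bar x,\bar y)$ satisfying $\forall\bar u\in I^l.G$ is open. Hence each $\bar x\in I^n$ has a rational witness in $I^m$ that works throughout an open rational box around $\bar x$. Finitely many boxes cover $I^n$, which yields a program. ∎

**Proof of Theorem 6(a).** We make the proof of Lemma 3 quantitative, using only formulas with a bounded number of quantifier blocks.

*Step 1: nodes.* For a flag $V$ and a sequence $\bar\delta$ of positive numbers, define $C(V;\bar\delta)$ as in (3), with the constraints $0<t_{i+1}<\delta_it_i$. Surplus entries of $\bar\delta$ are ignored. Call $V$ *good for* $\bar\delta$ if some matrix is correct on $C(V;\bar\delta)$.

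A *node of level $j$*, for $0\le j\le N$, is a pair $(U,\bar\delta)$ with the following properties. The tuple $U=(v_1,\dots,v_j)$ is orthonormal, and $\bar\delta$ has $j$ positive entries. Every flag that begins with $U$, including $U$ itself if $j\ge1$, is good for $(\bar\delta,\varepsilon,\dots,\varepsilon)$ for some $\varepsilon>0$.

Being a node is expressed by a $\forall\exists\forall$ formula of size $s^{O(1)}$. The empty pair, called the *root*, is a node by (4). A *child* of $(U,\bar\delta)$ is a node of the form $((U,v),(\bar\delta,\delta'))$.

*Step 2: every unit vector $v\in U^\perp$ occurs in a child.* Let $E=(U,v)^\perp$. For each flag $V'$ in $E$, choose $\varepsilon(V')$ such that $(U,v,V')$ is good for $(\bar\delta,\varepsilon(V'),\dots,\varepsilon(V'))$. By Lemma 3, finitely many of the corresponding cones $C(V_i',\varepsilon_i)$ cover $E\setminus\{0\}$. Put $\delta'=\frac12\min_i\varepsilon_i$, or $\delta'=1$ if $E=0$.

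The flag $(U,v)$ is good for $(\bar\delta,\delta')$, because its cone does not involve $\delta'$. Now let $V'$ be any flag in $E$. For small $\varepsilon$, Lemma 2 shows that $C(V',\varepsilon)$ lies in a single $C(V_i',\varepsilon_i)$. Also, for small $\varepsilon$, each $w\in C(V',\varepsilon)$ has norm at most twice its first coefficient with respect to $V'$. Its first coefficient with respect to $V_i'$ is at most $|w|$. Since $2\delta'\le\varepsilon_i$, we obtain

$$C\big((U,v,V');(\bar\delta,\delta',\varepsilon,\dots,\varepsilon)\big)\subseteq C\big((U,v,V_i');(\bar\delta,\varepsilon_i,\dots,\varepsilon_i)\big).$$

Some matrix is correct on the right-hand cone. So $((U,v),(\bar\delta,\delta'))$ is a child.

*Step 3: small witnesses.* For an algebraic tuple $\bar\alpha$, let $D(\bar\alpha)=[\mathbb Q(\bar\alpha):\mathbb Q]$. Let $h(\bar\alpha)$ be the maximum of $1$ and the absolute logarithmic heights of its entries. Let $\Psi[\bar\alpha,\bar\beta]$ be a formula of size $s^{O(1)}$ with a bounded number of blocks. We claim that if it has a solution $\bar\beta$, then it has one with

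$$D(\bar\alpha,\bar\beta)\le B\cdot D(\bar\alpha),\qquad h(\bar\alpha,\bar\beta)\le B\cdot h(\bar\alpha),\qquad\text{where }B=2^{s^{O(1)}}.$$

Choose the coordinates of $\bar\beta$ one at a time, applying (F5) to $\Psi$ with the later coordinates existentially quantified. Substituting the values chosen so far gives univariate polynomials whose signs describe the admissible values of the next coordinate. So some admissible value is $0$, $\rho$, $\rho\pm1$ or $(\rho+\rho')/2$, where $\rho,\rho'$ are roots of nonzero polynomials among these.

The height of a root exceeds the projective height of the coefficient vector by at most $\log2$. With the height bounds for sums and products [6, Chapter 1], this shows that one step multiplies $D$ and $h$ by at most $2^{s^{O(1)}}$. There are $s^{O(1)}$ steps, which proves the claim. We fix one $B\ge2N$ that serves for all formulas used below.

*Step 4: selecting children.* Let $(U,\bar\delta)$ be an algebraic node of level $j<N$, with degree at most $D$ and height at most $h$. By Step 2, the caps $\mathrm{Cap}(v,\delta')\subseteq U^\perp$ of its children form an open cover of the unit sphere of $U^\perp$. By the Lebesgue number lemma, some $\lambda\in(0,1]$ has this property:

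> For every $g\in\mathbb R^N$ there is a child whose cap contains all unit vectors $w\in U^\perp$ with $|w-g|\le\lambda$.

This is a formula in $U,\bar\delta,\lambda$ of the kind considered in Step 3. We may thus take $\lambda$ of degree at most $BD$ and height at most $Bh$. Liouville's inequality [6, Chapter 1] gives $\log(1/\lambda)\le B^2Dh$.

Let $M=\lceil\sqrt N/\lambda\rceil$, so that $\log M\le2B^2Dh$. Every unit vector is within distance $\lambda$ of a point $g$ of the grid $\frac1M\mathbb Z^N\cap[-1,1]^N$. For each grid point, select a child as above, using Step 3 with parameters $(U,\bar\delta,g)$. We select at most $(2M+1)^N$ children, and their caps cover $U^\perp\setminus\{0\}$. Each has degree at most $BD$ and height at most $2B^3Dh$.

Starting from the root, we obtain a tree of depth $N$. Its nodes have degree at most $B^N$ and height at most $(2B^{N+3})^N$. Both bounds are $2^{s^{O(1)}}$, so the tree has at most $2^{2^{s^{O(1)}}}$ nodes.

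*Step 5: the program.* Define the *region* of the root to be $\mathbb R^N\setminus\{0\}$. For a node of level $j\ge1$, let the region consist of the points

$$z=\sum_{i\le j}t_iv_i+w\quad\text{with}\quad\sum_{i\le j}t_iv_i\in C(U;\bar\delta),\quad w\in U^\perp,\quad|w|<\delta_jt_j.$$

If $w=0$, which is always the case at level $N$, then $z\in C(U;\bar\delta)$. Otherwise $w=tv+w'$ lies in the cap of a selected child. Since $t\le|w|<\delta_jt_j$, the point $z$ lies in the region of that child. Likewise, the regions of the selected children of the root cover its region.

Hence the $\mathbb A$-cones $C(U;\bar\delta)$ of the non-root nodes of the tree cover $\mathbb R^N\setminus\{0\}$. Each has a correct matrix by the definition of a node, and the matrix can be chosen algebraic by (F1). ∎

**Proof of Theorem 6(b).** Let $F$ be

$$\forall u_0,\dots,u_r.\Big(u_0=\tfrac12\land\bigwedge_{i<r}u_{i+1}=u_i^2\land0\le x\le1\ \rightarrow\ -u_r\le y-x^2\le u_r\Big).$$

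It asks for $x^2$ on $[0,1]$ with error at most $\eta=2^{-2^r}$. Rational constants on a fine rational grid give a program.

Let $\ell$ be affine and $g(x)=x^2-\ell(x)$. The set where $|g|\le\eta$ consists of at most two intervals. For such an interval $[\alpha,\beta]$,

$$\tfrac12(\beta-\alpha)^2=g(\alpha)+g(\beta)-2g\big(\tfrac{\alpha+\beta}2\big)\le4\eta.$$

So one branch serves a subset of $[0,1]$ of length at most $2\sqrt{8\eta}<8\sqrt\eta$. The bound follows. ∎

### A.3 Rational Coefficients and Loops

We first justify two effective operations.

*Regular partitions.* Apply (F4) to the graph of $f$. On a connected analytic manifold, a linear form vanishes either identically or on a subset of smaller dimension. Projecting the pieces back to $S$ gives a regular partition, by (F2). For a fixed shape of the defining formulas, being a regular partition is a first-order property of their coefficients, again by (F2). By (F1), a definable regular partition therefore exists, and it can be found by enumeration.

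*Rational parts.* Equations with algebraic coefficients for a definable affine subspace can be found by enumeration. Expanding them in a $\mathbb Q$-basis of a number field yields rational equations for its rational points. So the affine hull of these points is computable. The smallest $K$-subspace containing a definable set $Z$ is the orthogonal complement of the vectors of $K^N$ in the definable subspace $Z^\perp$. It is therefore computable too.

**Proof of Lemma 7.** Let the $K$-point $A$ be correct on $C(V,W,\varepsilon)$. We may assume that $\varepsilon$ is rational. Choose polytopes $Q_i\subseteq W_i$ with vertices $p_{ij}\in K^N$, such that $Q_i$ contains $v_i$ and lies in the open $\varepsilon$-ball around $v_i$. Let

$$P=\Big\{\sum_{i,j}\mu_{ij}p_{ij}:\ \mu_{ij}\ge0,\ \Big(\sum_j\mu_{1j},\dots,\sum_j\mu_{kj}\Big)\in T_\varepsilon\Big\}.$$

By Fourier–Motzkin elimination, $P$ is a $K$-cone. Its points are the sums $\sum_it_iv_i'$ with $t\in T_\varepsilon$ and $v_i'\in Q_i$. Hence $C(V,\varepsilon)\subseteq P\subseteq C(V,W,\varepsilon)$, and the branch $(P,A)$ covers $V$.

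Now let $W$ be the hull of $V$, and let $q\in K^N$. If $q$ is orthogonal to $v_1,\dots,v_{i-1}$, then it is orthogonal to $W_{i-1}$, because $q^\perp$ is a $K$-subspace. If $i$ is least with $q\cdot v_i\ne0$, it follows that

$$q\cdot\sum_jt_jv_j'=t_i\,(q\cdot v_i+O(\varepsilon))$$

uniformly on $C(V,W,\varepsilon)$. If there is no such $i$, then $q\cdot z$ vanishes on this set. In both cases its sign is constant on $C(V,W,\varepsilon)$ for small $\varepsilon$, and this set contains $C(V,\varepsilon)$.

So if a $K$-branch $(P,A)$ covers $V$, then $C(V,W,\varepsilon)\subseteq P$ for small $\varepsilon$. Hence $A\in\Lambda(V,W)$. ∎

**Proof of Lemma 8.** Write $\Lambda_V$ for $\Lambda(V,W)$.

*Case $K=\mathbb A$.* Let $Z_A=\{V\in S:A\in\Lambda_V\}$. Let $X$ be the set of all $V$ that lie in the interior of $Z_A$, relative to $S$, for some real matrix $A$. This set is definable.

If $V\in X$, there is a rational open ball $O\ni V$ with $S\cap O\subseteq Z_A$ for some $A$. By (F1), $A$ can be chosen algebraic. This proves (i).

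If $V\in Z_A\setminus X$, then $V\in\mathrm{cl}(S\setminus Z_A)\setminus(S\setminus Z_A)$. This set has dimension less than $\dim S$ by (F2). There are countably many algebraic $A$, which proves (ii).

*Case $K=\mathbb Q$, Step 1: convex pieces.* Let $\Lambda_{V,\varepsilon}$ be the set of matrices that are correct on $C(V,W,\varepsilon)$. It grows as $\varepsilon$ decreases, and $\Lambda_V=\bigcup_\varepsilon\Lambda_{V,\varepsilon}$. We claim that it is a union of at most $M$ convex sets, for some $M\ge1$ independent of $V$ and $\varepsilon$.

For a convex specification, $\Lambda_{V,\varepsilon}$ is itself convex. For a single output, consider the set of forbidden pairs

$$\Omega=\{(\bar x,y):\ \hat x\in C(V,W,\varepsilon),\ \neg F[\bar x,y]\}.$$

By (F3) it has at most $c$ connected components, for some $c$ independent of $V$ and $\varepsilon$. A matrix $A$ is correct iff $y-A\hat x$ has no zero on $\Omega$. This holds iff $y-A\hat x$ is everywhere positive or everywhere negative on each component. Once a sign is fixed for each component, this is a convex condition on $A$. So $M=2^c$ suffices.

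*Step 2: hyperplanes.* Let $L\subseteq\mathbb R^{m\times N}$ be an affine subspace of positive dimension, and suppose that $\Lambda_V\cap L$ has empty interior in $L$. We claim that $\Lambda_V\cap L$ lies in the union of the zero sets of $M$ nonzero affine forms on $L$.

A convex set with empty interior in $L$ lies in a hyperplane of $L$. So for each integer $e\ge1$ there are $M$ affine forms, with coefficient vectors of norm one, whose product vanishes on $\Lambda_{V,1/e}\cap L$. Pass to a subsequence on which these forms converge. Every point of $\Lambda_V\cap L$ belongs to $\Lambda_{V,1/e}$ for all large $e$. Hence the product of the limit forms vanishes on it.

*Step 3: descent.* For every rational affine subspace $L$, we compute a set $X_L$ that satisfies (i) and (ii) with $\Lambda_V\cap L$ in place of $\Lambda_V$. We use induction on $\dim L$. The lemma is the case $L=\mathbb R^{m\times N}$.

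Let $X^0$ be the definable set of those $V\in S$ for which $\Lambda_V\cap L$ has nonempty interior in $L$. For these $V$, the set $\Lambda_V\cap L$ contains a rational point. If $L$ is a point, take $X_L=X^0$.

Otherwise, by Step 2 and (F3), there are semialgebraic maps $f_1,\dots,f_M$ on $S\setminus X^0$, with values in the nonzero affine forms on $L$, such that

$$\prod_\mu f_\mu(V)(A)=0\quad\text{for all }V\in S\setminus X^0\text{ and }A\in\Lambda_V\cap L.$$

This requirement is first-order. So by (F1) such maps can be chosen definable, and they can be found, together with a suitable $M$, by enumeration.

Partition $S\setminus X^0$ into definable sets $S_j$ that are regular for $(f_1,\dots,f_M)$. Let $L_{j\mu}$ be the affine hull of the rational points $A\in L$ that satisfy $f_\mu(V)(A)=0$ for all $V\in S_j$. It is computable, and it is either empty or a proper rational affine subspace of $L$. Define

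$$X_L=X^0\cup\bigcup_{j,\mu:\ L_{j\mu}\neq\emptyset}X_{L_{j\mu}}.$$

Property (i) follows from the induction hypothesis. For (ii), let $V\in S\setminus X_L$, and let $A\in\Lambda_V\cap L$ be rational. Then $V\in S_j$ and $f_\mu(V)(A)=0$ for some $j$ and $\mu$. There are two cases.

- If $A\in L_{j\mu}$, then $V$ belongs to the negligible set given by (ii) for $L_{j\mu}$.
- Otherwise $f_\mu(\cdot)(A)$ does not vanish identically on $S_j$. It is a linear form in the coefficients of $f_\mu$, so by regularity its zero set has dimension less than $\dim S_j\le\dim S$. This zero set contains $V$.

There are countably many triples $(j,\mu,A)$, which proves (ii). ∎

**Proof of Theorem 9.** Algorithm 1 terminates, because each recursive call is made on a set of smaller dimension. We prove its correctness by induction on $\dim S$.

By Lemmas 7 and 8, all flags in $X$ are $K$-covered. It thus suffices to show that $S_j$ contains a flag that is not $K$-covered whenever line 5 returns false.

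Suppose that $W$ is not the hull of some $V\in S_j$. Then there are $i$ and $q\in K^N$ such that $q$ is orthogonal to $v_1,\dots,v_i$ but not to $W_i$. By the minimality of $W_i$, there is $l\le i$ such that the function $V'\mapsto q\cdot v'_l$ does not vanish identically on $S_j$. By regularity its zero set, which contains $V$, has smaller dimension than $S_j$. Since $K$ is countable, the flags whose hull is not $W$ form a negligible subset of $S_j$.

If $\dim(S_j\setminus X)=\dim S_j$, then $S_j\setminus X$ is not negligible. So it contains a flag $V$ that lies outside both this negligible set and the one in Lemma 8(ii). The hull of $V$ is $W$, and $\Lambda(V,W)$ has no $K$-point. By Lemma 7, $V$ is not $K$-covered.

By Theorem 4, we decide recursion-free realizability by running the algorithm on the set of all flags of length $k$, for $k=1,\dots,N$. For loops we run it on the flags of length one with positive first coordinate.

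When a recursion-free program exists, we find one by enumerating programs of the form (2) and verifying them with (F1). When a program with loops exists, the proof of Lemma 1(b) provides one. ∎

### A.4 Beyond Linear Terms

**Proof of Corollary 10.** (a) Let $\nu'(\bar x)$ list the monomials of degrees $1,\dots,d$, and put

$$F'[\bar z,\bar y]:=\forall\bar x.\big(\bar z=\nu'(\bar x)\rightarrow F[\bar x,\bar y]\big).$$

Programs of degree at most $d$ for $F$ correspond to recursion-free $K$-programs for $F'$, by reading each monomial as a coordinate of $\bar z$. The number of outputs and convexity are preserved, so Theorem 9 applies.

(b) Apply Theorem 9 to $(G\rightarrow y=1)\land(H\rightarrow y=0)$. An interpolant $I$ gives the program $\texttt{if }I\texttt{ then }1\texttt{ else }0$. A program $r$ gives the interpolant $r=1$, from which if-then-else can be eliminated. ∎

**Proof of Theorem 11.** As in the proof of Theorem 5, we may allow real parameters. By (F1), we may assume that $T$ is quantifier-free, with polynomials of degree at most $d$ in $\bar x$. Let $\nu(\bar x)$ be the vector of all monomials of degree at most $d$, including $1$. Thus $\nu(\bar x)\ne0$. We use flags in the space containing $\nu(\bar x)$, and put

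$$Y(V,\varepsilon)=\{\bar x:\nu(\bar x)\in C(V,\varepsilon)\}.$$

Write $V\Vdash G$ if $G[\bar x]$ holds throughout $Y(V,\varepsilon)$ for some $\varepsilon>0$. Call $V$ *live* if $V\not\Vdash\bot$. For fixed $\bar b$, every polynomial of $T[\bar x,\bar b]$ is a linear form in $\nu(\bar x)$. By Lemma 2, a live flag therefore forces exactly one of the *literals* $T[\bar x,\bar b]$ and $\neg T[\bar x,\bar b]$. Write $V'\approx V$ if both flags are live and force the same literals.

We claim that a program exists iff

$$\forall\text{ live }V.\ \exists\bar a.\ \forall V'\approx V.\quad V'\Vdash F[\bar x,r(\bar x,\bar a)]. \tag{5}$$

Flags have bounded length, and forcing is first-order in the flag and the parameters. So (5) is a first-order sentence, and the claim proves the theorem.

Suppose that a program exists. A live flag $V$ forces the literals along one path of the program, which ends in a leaf $r(\bar x,\bar a)$. These literals together imply $F[\bar x,r(\bar x,\bar a)]$, and every $V'\approx V$ forces them too. This gives (5).

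Conversely, assume (5), and fix a live flag $V$ with its witness $\bar a$. For every flag $V'$, we can choose $\varepsilon(V')$ such that one of the following holds on $Y(V',\varepsilon(V'))$:

1. the set is empty, if $V'$ is not live;
2. $F[\bar x,r(\bar x,\bar a)]$ is true throughout, if $V'\approx V$;
3. some literal forced by $V$ is false throughout, otherwise.

By Lemma 3, finitely many of these sets cover $\mathbb R^n$. Let $G_V$ be the conjunction of the literals from case 3 for this finite cover. Then $V\Vdash G_V$. An input satisfying $G_V$ can lie only in sets from case 2, so $G_V$ implies $F[\bar x,r(\bar x,\bar a)]$.

Now choose $\varepsilon(V)$ for every flag, such that $Y(V,\varepsilon(V))$ is empty if $V$ is not live, and satisfies $G_V$ throughout if $V$ is live. By Lemma 3 again, finitely many conditions $G_V$ cover $\mathbb R^n$. Testing them in turn, with conjunctions expressed by nested if-then-else, gives a program over the template. ∎

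**Proof of Proposition 12.** (a) Let $p$ be an integer polynomial. On the input $0$, a $\mathbb Q$-program returns a rational tuple. So $\forall x.\exists\bar y.\,p(\bar y)=0$ has a $\mathbb Q$-program iff $p$ has a rational zero.

(b) By [8], for every integral domain $R$ of characteristic zero, it is undecidable whether a polynomial with coefficients in $\mathbb Z[x]$ has a zero with coordinates in $R[x]$. Take $R=K$ and the specification $\forall x.\exists\bar y.\,p(x,\bar y)=0$. A zero over $K[x]$ is a program. Conversely, some leaf $r$ of a program is reached for infinitely many inputs. The polynomial $p(x,r(x))$ then vanishes identically, so $r$ is a zero over $K[x]$. ∎
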